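\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\SL}{\mathbf{SL}}
\newcommand{\Emp}{\mathrm{emp}}
\newcommand{\Arr}{\mathrm{Arr}}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\Dig}{\mathrm{Dig}}
\newcommand{\Valid}{\mathrm{Valid}}
\newcommand{\Div}{\mathbin{\mathrm{div}}}

\begin{document}

\title{Trichotomy for Entailment of Symbolic Heaps\\
with Multidimensional Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper classifies the entailment problem for symbolic heaps with
multidimensional arrays of symbolic dimensions. Offsets have forms such as
$n\cdot i+j$, where the stride $n$ is a free positive parameter. The use of
strides is recorded by a directed graph whose vertices are integer sorts and
whose edges are independent strides. Each succedent is assumed to satisfy the
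size condition of Kimura and Tatsuta or the content condition of Brotherston
et al. We prove that every graph falls under one of three cases.
If no vertex has two incoming edges, entailment is translated into Presburger
arithmetic in elementary time.
If there are such vertices, and each of them has exactly two incoming edges,
coming from two distinct sources that it shares with no other such vertex,
entailment is decidable but not elementary.
For every other graph it is undecidable, even when pure parts are conjunctions
of inequalities.
The same trichotomy holds for the underlying many-sorted Presburger arithmetic
with multiplicative parameters. In particular, Presburger arithmetic with
divisibility by two symbolic moduli is decidable, and with three moduli its
$\forall\exists$ fragment is undecidable.
\end{abstract}

\section{Introduction}

Separation logic \cite{Reynolds} proves memory safety by keeping track of the
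cells that each part of a program owns. Automatic verifiers usually write
their assertions as {\em symbolic heaps} $\exists\vec y(\Pi\land\Sigma)$,
where $\Pi$ is an arithmetical constraint and $\Sigma$ lists disjoint pieces
of memory. Their proof obligations are {\em entailments}
$\phi\vdash\phi_1,\ldots,\phi_k$, which state that every model of $\phi$
satisfies some $\phi_i$.

For one-dimensional arrays, Brotherston et al.~\cite{BGK} decided entailment
when the contents of cells in the succedent are not existentially quantified.
Kimura and Tatsuta \cite{KT17,KT21} decided it when the sizes of arrays in the
succedent are not existentially quantified. Su et al.~\cite{SWS} added the
heap lists of memory allocators. All these procedures work by translation into
Presburger arithmetic, and all of them require addresses to be linear.

This requirement excludes a C program as soon as it handles a matrix whose
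width is known only at run time. The cell in row $i$ and column $j$ has the
offset $n\cdot i+j$, and the {\em stride} $n$ is a variable. A basic example is
\[
0\le c\le n\land\Mat(p,n,r,n)\ \vdash\ \Mat(p,n,r,c)*\Mat(p+c,n,r,n-c),
\]
where $\Mat(p,n,r,c)$ owns the cells $p+n\cdot i+j$ with $0\le i<r$ and
$0\le j<c$. It says that a matrix can be cut into a left part and a right
part. The two parts are interleaved in memory, and no fixed number of
intervals describes them. Iterated separating conjunctions can express such
assertions, and there is tool support for them \cite{MSS}. For a decision
procedure, however, multiplication must be restricted, because of Hilbert's
tenth problem \cite{Mat}.

The restriction studied in arithmetic is on the number of parameters.
Presburger arithmetic with multiplication by one parameter is decidable
\cite{Goodrick,BGW,MS}, and two parameters already behave badly
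\cite{GP,BGNW}. One parameter is not enough for programs: the product or the
transposition of rectangular matrices needs two.

This paper shows that what matters is how the strides are connected. A stride
converts one kind of integer, such as a row number, into another, such as an
offset. We therefore regard it as an edge between two sorts, and obtain a
directed graph, the {\em stride graph}. We call a vertex a {\em source} if it
has no incoming edge, and a {\em merge} if it has at least two. A merge is
{\em simple} if it has exactly two incoming edges and they start at two
distinct sources. For entailments whose succedents each satisfy one of the two
conditions above, we prove the following classification.

\begin{center}
\begin{tabular}{|c|p{5.3cm}|p{4.7cm}|}
\hline
Type & Stride graph & Entailment\\
\hline
I & There is no merge. & Translated into Presburger arithmetic in elementary
time\\
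\hline
II & There is a merge, all merges are simple, and no source has edges to two
merges. & Decidable, not elementary\\
\hline
III & Any other graph. & Undecidable\\
\hline
\end{tabular}
\end{center}

The systems of \cite{BGK,KT17} correspond to a single vertex, and
one-parameter Presburger arithmetic corresponds to a single loop. Type I allows
any number of strides, and covers the index arithmetic of matrix products,
transpositions, and tensors of any rank. Type II covers one buffer viewed with
two unrelated row lengths. Type III is undecidable for each fixed graph, so no
further graph can be added to the decidable side. The boundary comes from the
arithmetic, and we prove the same trichotomy for pure formulas.

There are three ideas in the proof. Without merges, all terms of one sort can
be written in one mixed-radix notation, whose carries are bounded independently
of the strides. A simple merge amounts to one rotation of a circle, and we
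reduce it to a decidable theory of Hieronymi et al.~\cite{Sturm}. Every
remaining graph contains a second rotation that can be chosen freely, and we
show that two rotations simulate divisibility by arbitrarily many numbers.

Section 2 defines the system. Section 3 describes the translations and states
the main theorem. Section 4 proves the decidability results, and Section 5
proves the lower bounds. Section 6 discusses open problems.

\section{Separation Logic with Multidimensional Arrays}

This section defines the arithmetic $\PA(G)$ and the symbolic-heap system
$\SL(G)$ for a stride graph $G$.

\subsection{Syntax and Semantics of Pure Formulas}

A {\em stride graph} $G=(V,E)$ is a finite nonempty directed graph, in which
loops and parallel edges are allowed. Vertices are called {\em sorts} and
edges are called {\em strides}. Every variable has a sort. Terms of sort $v$
and pure formulas are given by
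\[
t::=x\mid c\mid t+t\mid -t\mid e\cdot t',
\qquad
\Pi::=t\le t\mid\neg\Pi\mid\Pi\land\Pi\mid\exists x\,\Pi.
\]
In a term of sort $v$, the variable $x$ has sort $v$, $c$ is an integer, $e$ is
an edge $u\to v$, and $t'$ has sort $u$. The two sides of an inequality have
the same sort. Variables of all sorts may be quantified, but strides may not.
We call this language $\PA(G)$.

Every sort is interpreted as $\ZZ$. A {\em store} $s$ gives integer values to
variables. A {\em valuation} $\nu:E\to\ZZ_{>0}$ gives values to strides, and
$e\cdot t$ is $t$ multiplied by $\nu(e)$. A formula is {\em valid} if it holds
for all $\nu$ and $s$, and {\em satisfiable} if it holds for some $\nu$ and $s$.

For $e:u\to v$ we abbreviate $e\cdot1$ by $e$. For $t$ of sort $v$, we write
$t\Div e$ for the unique $z$ of sort $u$ with $0\le t-e\cdot z<e$, and
$t\bmod e$ for $t-e\cdot z$. Since $z$ is unique, these abbreviations can be
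removed with either a universal or an existential quantifier.

For graphs of type I we also treat an extension $\PA^+(G)$. It has one more
sort, the {\em scalar} sort, with Presburger arithmetic on it. For each stride
$e$ there is a scalar $n_e$ with the value $\nu(e)$. For each term $t$ of a
sort $v\in V$ there is a scalar term $[t]$. Its value is that of $t$ if $v$ is
a source, and that of $t\bmod e$ if $e$ is the edge into $v$. In particular,
$\PA^+(G)$ can state any Presburger constraint among the strides.

\subsection{Symbolic-Heap System with Strides}

We split an address into a region and an offset, as suggested at the end of
\cite{KT17}. An entailment comes with a finite set of {\em regions} $\rho$,
each having an offset sort and a content sort. A {\em location} is a pair
$(\rho,k)$ with $k\in\ZZ$. A {\em heap} is a finite partial map from locations
to integers. The symbolic heaps of $\SL(G)$ are
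\[
\phi::=\exists\vec y(\Pi\land\Sigma),\qquad
\Sigma::=\Emp\mid t\mapsto_\rho t'\mid\Arr_\rho(t,\{j\mid\Delta\})
\mid\Sigma*\Sigma.
\]
Here $t$ and the bound variable $j$ have the offset sort of $\rho$, the
{\em content term} $t'$ has its content sort, and $\Delta$ is a pure formula.
We call $\{j\mid\Delta\}$ the {\em shape} of the array. For $G$ of type I,
$\SL^+(G)$ is defined in the same way over $\PA^+(G)$.

The {\em footprint} of $t\mapsto_\rho t'$ is $\{(\rho,t)\}$, that of the array
atom is $\{(\rho,t+j)\mid\Delta\}$, and that of $\Emp$ is empty. We define
$\nu,s,h\models\Sigma$ to mean that the footprints of the atoms of $\Sigma$
are pairwise disjoint, their union is the domain of $h$, and $h(\rho,t)=t'$
for each atom $t\mapsto_\rho t'$. Conjunction and quantifiers have their usual
meaning. The matrix predicate of the introduction is
\[
\Mat_\rho(t,e,r,c)=
\Arr_\rho(t,\{j\mid\exists i\,k\,(0\le i<r\land0\le k<c\land j=e\cdot i+k)\}).
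\]

A {\em countermodel} of an entailment $\phi\vdash\phi_1,\ldots,\phi_k$ is a
triple $(\nu,s,h)$ that satisfies the antecedent $\phi$ and none of the
succedents $\phi_i$. The entailment is {\em valid at $\nu$} if no countermodel
has the valuation $\nu$, and {\em valid} if it has no countermodel. We assume
that the antecedent has no prefix $\exists\vec y$, since these variables can
be renamed and left free.

\begin{definition}
A succedent $\exists\vec y(\Pi\land\Sigma)$ satisfies the {\em size condition}
if no variable of $\vec y$ is free in a shape of $\Sigma$. It satisfies the
{\em content condition} if no variable of $\vec y$ occurs in a content term of
$\Sigma$. An entailment is {\em admissible} if each of its succedents
satisfies at least one of these conditions.
\end{definition}

For interval shapes $\{j\mid0\le j\le u\}$, these are the conditions of
\cite{KT17} and \cite{BGK}, respectively.

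\subsection{Stride Graphs in Verification of Memory Safety}

Sorts need not be written by hand. Give a separate sort to every variable, to
both ends of every stride, and to the offsets and contents of every region.
Then identify the sorts that the formation rules force to be equal. This
unification produces a stride graph. In the following examples, different
arrays lie in different regions.

The accesses \verb|A[k*i+l]|, \verb|B[m*l+j]| and \verb|C[m*i+j]| of a matrix
product give a loop $k:u\to u$ and an edge $m:u\to v$. This graph has type I.

The transposition \verb|B[n*j+i]=A[m*i+j]| gives a cycle $m:u\to v$,
$n:v\to u$, which also has type I. If the two arrays are put in one region,
then $u$ and $v$ are identified and the graph has type III. So the separation
of memory into regions is what places this pattern in a decidable class.

For tensors of any rank, we can give each tensor its own path of sorts. The
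indices of a cell are obtained from its offset as scalars, by $\Div$ and
$[\cdot]$. Then $\SL^+(G)$ expresses all Presburger relations among the indices
and dimensions of different tensors, for example permutations of axes.

A buffer accessed both as \verb|A[a*i+j]| and as \verb|A[b*k+l]| gives
$u\to v\leftarrow u'$, which has type II. A third row length gives type III.
So does a buffer with one two-dimensional and one three-dimensional view.
Type III concerns the class of all entailments over the graph, and a
particular entailment in that class may of course be easy.

\subsection{Other Systems with Multiplicative Parameters}

Recovering indices from an offset is known in compilers as delinearization
\cite{Maslov}, and Section 3.2 is a logical form of it. It does not suffice for
graphs with cycles, where an integer has an unbounded number of digits. For a
single loop, Bogart et al.~\cite{BGW} combined the bounding of quantifiers
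\cite{Weis,Goodrick} with the base-$t$ method of Chen et al.~\cite{CLS}, and
Mansutti and Starchak \cite{MS} obtained quantifier elimination. For type I we
follow the plan of \cite{BGW}, with periodic mixed radices and with several
cycles that communicate through scalars.

For type II we use the following theorem. It is the only decidability result
we need besides that of Presburger arithmetic.

\begin{theorem}[Hieronymi et al.~{\cite[Theorem B]{Sturm}}]\label{thm:sturm}
Let $\mathcal R_\alpha=(\RR,<,+,\ZZ,\alpha\ZZ)$. It is decidable whether a
first-order sentence holds in $\mathcal R_\alpha$ for all irrational
$\alpha\in(0,1)$.
\end{theorem}

Two particular graphs of type III have precedents. Glivick\'y and Pudl\'ak
\cite{GP} defined multiplication on a nonstandard initial segment from two
scalar multiplications on one sort, which corresponds to two loops at a
vertex. We use their device of packing two multipliers into one, as Bogart et
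al.~\cite{BGNW} did. Hieronymi and Tychonievich \cite{HT} defined
multiplication in $(\RR,<,+,\ZZ,\alpha\ZZ,\beta\ZZ)$ for rationally
independent $1,\alpha,\beta$, which is a real analogue of three edges into a
vertex. Also, Nguyen and Pak \cite{NP} encoded many arithmetic progressions in
one rational number to prove NP-hardness. Our reduction applies to every graph
of type III and needs only one quantifier alternation.

\section{Decision Procedure}

\subsection{Elimination of Heaps}

Let $\mathcal E$ be an admissible entailment. Let $m_0$ be the number of
spatial atoms in its antecedent, $m_i$ the number in its $i$-th succedent, and
$K=m_0+\sum_{i\ge1}m_i\cdot m_i!$.

For each region $\rho$ we take fresh offset variables
$a_{\rho,1},\ldots,a_{\rho,K}$ and content variables
$b_{\rho,0},\ldots,b_{\rho,K}$. They describe the following map. Its domain is
the union of the footprints of the antecedent. Its value at $(\rho,x)$ is
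$b_{\rho,i}$ for the least $i$ with $x=a_{\rho,i}$, and $b_{\rho,0}$ if there
is no such $i$.

Membership in a footprint is a pure formula, and a set of offsets is finite iff
it is bounded. Hence, by the definition of $\models$, a pure formula states
that this map is a heap, satisfies the antecedent, and satisfies no succedent.
We define $\Valid(\mathcal E)$ as the negation of that formula, with the fresh
variables universally quantified. It is computed in exponential time.

\begin{proposition}\label{prop:heap}
$\nu,s\models\Valid(\mathcal E)$ iff $\mathcal E$ has no countermodel of the
form $(\nu,s,h)$.
\end{proposition}

This is proved in Section 4.1. Conversely, a pure formula $\Pi$ is valid iff
the admissible entailment $\Emp\vdash\Pi\land\Emp$ is valid.

\subsection{Digit Expansion}

By naming subterms, we can make a formula {\em flat}, which means that its
atoms are $x+y=z$, $x\le y$, $y=e\cdot x$, $r=[x]$, and Presburger atoms on
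scalars. Integer constants are definable from $+$ and $\le$.

A set $W\subseteq V$ is a {\em root set} if each vertex outside $W$ has exactly
one incoming edge, and following these edges backward always leads to $W$.
Suppose that from $v$ we first reach $W$ at $w$, after $d\ge0$ edges with the
values $n_0,\ldots,n_{d-1}$. Every integer $x$ can be written uniquely as
\begin{equation}\label{eq:digits}
x=r_0+n_0(r_1+\cdots+n_{d-2}(r_{d-1}+n_{d-1}z)),\qquad0\le r_i<n_i.
\end{equation}
The translation $D_W$ replaces each quantified variable $x$ of sort $v$ by
scalars $r_0,\ldots,r_{d-1}$ in these ranges and a variable $z$ of sort $w$.
It replaces the atoms as follows.
\begin{itemize}
\item $x\le x'$ becomes the lexicographic comparison of
$(z,r_{d-1},\ldots,r_0)$ with $(z',r'_{d-1},\ldots,r'_0)$.
\item $x+x'=x''$ becomes the disjunction, over carries $\kappa_0=0$ and
$\kappa_1,\ldots,\kappa_d\in\{0,1\}$, of
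$z+z'+\kappa_d=z''\land
\bigwedge_{i<d}(r_i+r'_i+\kappa_i=r''_i+\kappa_{i+1}n_i)$.
\item If $e$ ends outside $W$, then $y=e\cdot x$ becomes the statement that the
tuple for $y$ is $(0,r_0,\ldots,r_{d-1},z)$.
\item If the sort of $x$ is outside $W$, then $r=[x]$ becomes $r=r_0$.
\end{itemize}
Each replacement is an equivalence by the uniqueness of (\ref{eq:digits}).
There remain the atoms $y=e\cdot x$ and $r=[y]$ where the sort of $y$ is in
$W$. We treat them at each use of $D_W$.

\subsection{Translation $P$}

Let $G$ have type I, and let $\varphi$ be a flat formula of $\PA^+(G)$ whose
free variables are scalars. We construct a Presburger formula $P(\varphi)$ in
three steps.

\medskip\noindent{\bf Step 1: reduction to cycles.}
The cycles of $G$ are disjoint, since there is no merge. Let $W$ consist of
the sources and one vertex from each cycle, and apply $D_W$. Variables of a
source sort are now regarded as scalars, with $[y]=y$.

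Let $w\in W$ lie on a cycle of length $k$. Let $n_0,\ldots,n_{k-1}$ be the
values of its edges, read backward from $w$, and let $N_w$ be their product.
We introduce an atom $\Dig_w(y;r_0,\ldots,r_{k-1})$, which says that the $r_i$
are the digits of $y$ in (\ref{eq:digits}) for $d=k$. It depends on $y$ only
modulo $N_w$. For $y$ of sort $w$, we replace $r=[y]$ by
$\exists r_1\ldots r_{k-1}\,\Dig_w(y;r,r_1,\ldots,r_{k-1})$. If $e$ is the edge
into $w$ and $x$ is represented by $(r_1,\ldots,r_{k-1},z)$, we replace
$y=e\cdot x$ by
\[
0\le y-N_wz<N_w\ \land\ \Dig_w(y;0,r_1,\ldots,r_{k-1}).
\]
The result is a {\em reduced} formula, that is, each atom is
\begin{enumerate}
\item[(A1)] a Presburger atom in scalars, including the $n_e$,
\item[(A2)] $\ell+N_w\ell'\ge0$, where $\ell,\ell'$ are affine forms with
integer coefficients in variables of sort $w$, or
\item[(A3)] an atom $\Dig_w$.
\end{enumerate}

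\noindent{\bf Step 2: bounding.}
We restrict each quantifier of a sort $w$ on a cycle to a range
$-(2N_w)^m\le z<(2N_w)^m$. The exponent $m\ge1$ of each quantifier is given by
Lemma~\ref{lem:bound} in Section 4.2, and does not depend on $\nu$.

\medskip\noindent{\bf Step 3: unrolling.}
Extend $n_0,\ldots,n_{k-1}$ periodically. A variable in the above range is
written as in (\ref{eq:digits}) with $d=km$, and its leading part ranges over
$[-2^m,2^m)$. We replace the variable by these $km+1$ scalars. An atom (A3)
becomes a conjunction of equations between digits.

Multiplication by $N_w$ shifts an expansion by $k$ positions. So an atom (A2)
takes the form
\begin{equation}\label{eq:horner}
\ell_0+n_0(\ell_1+\cdots+n_{h-2}(\ell_{h-1}+n_{h-1}\ell_h))\ge0,
\end{equation}
where each $\ell_i$ is an integer combination of $1$, leading parts, and digits
in $[0,n_i)$. Hence we can compute $C$ such that $|\ell_i|\le Cn_i$ for all
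$\nu$ and all values of the scalars in their ranges. We replace
(\ref{eq:horner}) by
\begin{equation}\label{eq:carry}
\bigvee_{\kappa_1,\ldots,\kappa_h\in[-hC,hC]}
\Bigl(\ell_h+\kappa_h\ge0\ \land\
\bigwedge_{i<h}0\le\ell_i+\kappa_i-\kappa_{i+1}n_i<n_i\Bigr),
\end{equation}
where $\kappa_0=0$. The $\kappa_i$ are integer constants, so (\ref{eq:carry})
is linear even when the strides are regarded as variables. The resulting
formula is $P(\varphi)$.

\begin{proposition}\label{prop:P}
$P(\varphi)$ is computed in elementary time, and is equivalent to $\varphi$
for all positive values of the strides.
\end{proposition}

This is proved in Section 4.2.

\subsection{Decidability}

We can now state the main theorem.

\begin{theorem}[Trichotomy]\label{thm:main}
Let $G$ be a stride graph. Consider the validity problem for admissible
entailments of $\SL(G)$, and the validity problem for $\PA(G)$.
\begin{enumerate}
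\item[(1)] If $G$ has type I, both are decidable in elementary time, and so are
those for $\SL^+(G)$ and $\PA^+(G)$. A Presburger formula defining the
valuations at which a given admissible entailment is valid is computable in
elementary time.
\item[(2)] If $G$ has type II, both are decidable, but not in elementary time.
For some admissible entailment, the valuations at which it is valid are not
Presburger definable.
\item[(3)] If $G$ has type III, both are undecidable. This holds already for
$\forall\exists$ sentences, and for entailments that satisfy both conditions
and whose pure parts are conjunctions of inequalities.
\end{enumerate}
The procedures in (1) and (2) can take $G$ as a part of the input.
\end{theorem}

Sections 4 and 5 prove the theorem. The following special case can be stated
without sorts.

\begin{corollary}[Symbolic Moduli]
Consider sentences $\forall a_1\ldots a_k>0\ \varphi$, where $\varphi$ is a
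Presburger formula with free variables $a_i$ and additional atoms $a_i\mid t$.
Their truth is decidable for $k=2$. It is undecidable for $k=3$, even when
$\varphi$ is a $\forall\exists$ formula.
\end{corollary}

\begin{proof}
Take the graph with $k$ sources and an edge $a_i$ from the $i$-th source to a
common vertex. It has type II for $k=2$ and type III for $k=3$. The atom
$a_i\mid t$ is expressed by $\exists x(t=a_i\cdot x)$. Conversely, multiply
each inequality of the $i$-th source sort by $a_i$, and replace $a_ix$ by a
variable ranging over the multiples of $a_i$. This preserves the quantifier
prefix. \qed
\end{proof}

\section{Correctness of Decision Procedure}

\subsection{Correctness of Elimination of Heaps}

The sorted decomposition of \cite{KT17} arranges whole arrays from left to
right, which is impossible for interleaved arrays. It is enough to sort their
least locations. For the content condition we fill the arrays with a fresh
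value, which is the idea behind \cite{BGK}.

\medskip\noindent{\bf Proof of Proposition~\ref{prop:heap}.}
Let $(\nu,s,h)$ be a countermodel. It suffices to find a countermodel
$(\nu,s,h')$ such that $h'$ is constant outside a set of at most $K$ locations.

Fix a linear order of the regions, and order locations lexicographically.
Consider a succedent $\phi_i$ with the size condition. Its shapes are fixed by
$\nu$ and $s$, where a points-to atom has the shape $\{0\}$. A {\em placement}
assigns to each atom of nonempty shape a translate of that shape in its region,
so that these translates partition the domain of $h$. List the translates in
the order of their least locations. Each of them starts at the least location
not covered by the earlier ones, so the order of the atoms determines the
placement. Thus there are at most $m_i!$ placements, and their points-to atoms
occupy at most $m_i\cdot m_i!$ locations.

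Let $X$ consist of these locations, for all such $\phi_i$, and of the locations
of the points-to atoms of the antecedent. Then $|X|\le K$. Choose an integer
$c$ different from the values of all content terms of the succedents with the
content condition. Let $h'$ have the domain of $h$, agree with $h$ on $X$, and
have the value $c$ elsewhere.

The heap $h'$ satisfies the antecedent. Suppose that it satisfies some
$\phi_i$, and fix witnesses for the existential variables. Then every
points-to atom of $\phi_i$ is located in $X$. Under the size condition this
follows from the definition of $X$, and under the content condition from the
choice of $c$. So $h$ satisfies $\phi_i$ with the same witnesses, which is a
contradiction. \qed

\subsection{Correctness of Translation}

The next lemma justifies Step 2. Its proof is a Cooper-style argument, as are
the bounds in \cite{Weis,Goodrick,BGNW}. We need the additional fact that the
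bound for $w$ involves neither the scalars nor the other cycles.

\begin{lemma}\label{lem:bound}
Let $\varphi$ be a reduced formula whose free variables are scalars. For each
quantifier of $\varphi$ of a sort $w$ on a cycle, we can compute an exponent
$m\ge1$, at most doubly exponential in $|\varphi|$, such that restricting all
these quantifiers to $-(2N_w)^m\le z<(2N_w)^m$ gives an equivalent formula for
every $\nu$.
\end{lemma}

\begin{proof}
Fix $\nu$ and $w$, and put $N=N_w$. Write $a\approx_Ba'$ if $a=a'$, or
$a,a'>B$, or $a,a'<-B$. A {\em certificate} for a formula $\psi$ consists of a
finite set $\mathcal F$ of homogeneous integer linear forms in its free
variables $\vec z$ of sort $w$, and positive integers $B,M$, with the following
property. For all values of the other variables, $\psi$ has the same truth
value at $\vec z$ and $\vec z'$ whenever
\[
\vec z\equiv\vec z'\pmod M
\qquad\text{and}\qquad
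f(\vec z)\approx_Bf(\vec z')\ \text{ for all }f\in\mathcal F.
\]

We construct certificates for all subformulas by induction. For an atom (A2)
of sort $w$, take its homogeneous part, with $B$ exceeding the absolute value
of its constant term by one, and $M=1$. For $\Dig_w$ take $(\emptyset,1,N)$.
For all other atoms take $(\emptyset,1,1)$. Negation and quantifiers of other
sorts preserve certificates. For a conjunction, take the union of the sets
$\mathcal F$, the maximum of the $B$, and the product of the $M$.

Consider $\exists z_0\,\psi$ with $z_0$ of sort $w$ and remaining free variables
$\vec z$ of sort $w$. Take a certificate $(\mathcal F,B,M)$ for $\psi$ and add
the form $z_0$ to $\mathcal F$. Let $A$ be the product of the absolute values
of the nonzero coefficients of $z_0$. Multiply each form that contains $z_0$
by an integer, so that it becomes $Az_0-g(\vec z)$. Let $\Gamma$ be the set of
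these $g$. The multipliers have absolute value at most $A$, so $\approx_{AB}$
for a new form implies $\approx_B$ for the old one.

Suppose that $\exists z_0\,\psi$ holds at $\vec z$. Choose a witness $z_0$ and
$g\in\Gamma$ so that $\delta=Az_0-g(\vec z)$ has the least absolute value. Then
\begin{equation}\label{eq:near}
|\delta|\le A(B+M).
\end{equation}
Indeed, otherwise $|Az_0-g'(\vec z)|>A(B+M)$ for all $g'\in\Gamma$. Then both
$z_0+M$ and $z_0-M$ are witnesses, and one of them decreases $|\delta|$.

Let $\mathcal F'$ consist of the forms of $\mathcal F$ without $z_0$ and all
differences of two elements of $\Gamma$. We claim that
$(\mathcal F',A(2B+M),AM)$ is a certificate for $\exists z_0\,\psi$. Let
$\vec z'$ be related to $\vec z$ by this triple, and put
$z_0'=z_0+(g(\vec z')-g(\vec z))/A$. This is an integer congruent to $z_0$
modulo $M$. For every $g'\in\Gamma$, (\ref{eq:near}) gives
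\[
Az_0'-g'(\vec z')=(g-g')(\vec z')+\delta
\ \approx_{AB}\
(g-g')(\vec z)+\delta=Az_0-g'(\vec z).
\]
So $z_0'$ is a witness at $\vec z'$. The claim follows by symmetry.

We now estimate the numbers. Suppose that $\mathcal F$, including $z_0$, has at
most $\mu$ forms, and that $B$, $M$ and the absolute values of the coefficients
are at most $(2N)^c$. Then $\mathcal F'$ has at most $\mu^2$ forms, and the new
numbers are at most $(2N)^{(\mu+1)c+2}$. At a conjunction, the values of $\mu$
are added and so are the values of $c$. At an atom, $c$ is linear in its
length. So there is one $c$, doubly exponential in $|\varphi|$ and independent
of $\nu$ and $w$, with the following consequence of (\ref{eq:near}). Whenever a
subformula $\exists z_0\,\psi$ holds, it has a witness with
$|z_0|\le(2N)^c(1+\sum_i|z_i|)$, where the $z_i$ are its free variables of
sort $w$.

Finally, restrict the quantifiers from the outside inward. If the enclosing
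quantifiers of sort $w$ have exponents at most $m$, the exponent
$m+c+|\varphi|+1$ keeps a witness for the next one. \qed
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:P}.}
Step 1 preserves truth by (\ref{eq:digits}), and Step 2 by
Lemma~\ref{lem:bound}. In Step 3, the conjunction over $i<h$ in
(\ref{eq:carry}) says that
$\kappa_{i+1}=\lfloor(\ell_i+\kappa_i)/n_i\rfloor$. This determines the
$\kappa_i$, and $|\kappa_{i+1}|\le C+|\kappa_i|$ shows that they lie in
$[-hC,hC]$. By induction on $i$, the number $\ell_h+\kappa_h$ is the left-hand
side of (\ref{eq:horner}) divided by $n_0\cdots n_{h-1}$ and rounded down.
Hence (\ref{eq:horner}) and (\ref{eq:carry}) are equivalent.

Step 1 takes exponential time. The numbers $h$ and $C$, and therefore the size
of (\ref{eq:carry}), are elementary in the size of the input. \qed

\medskip
Theorem~\ref{thm:main}(1) follows by applying $P$ to the universal closure of
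$\Valid(\mathcal E)$, since Presburger arithmetic is decidable in elementary
time \cite{Oppen}.

\subsection{Graphs with Simple Merges}

This subsection proves the decidability in Theorem~\ref{thm:main}(2). We use
the easy case of the Feferman--Vaught theorem \cite{FV} for disjoint unions.

\begin{lemma}\label{lem:sep}
Suppose that satisfiability is decidable in each of two classes of structures
with disjoint sorts. Then it is decidable in the class of pairs of such
structures, where no atom involves both members of the pair.
\end{lemma}

\begin{proof}
Every formula is effectively equivalent to a disjunction of formulas
$\psi\land\psi'$, where $\psi$ concerns the first member and $\psi'$ the second.
Indeed, Boolean operations preserve this form, and an existential quantifier
moves into one conjunct of each disjunct. Test the two conjuncts separately.
\qed
\end{proof}

For coprime $p,q\ge1$, let $\mathcal C_{p,q}$ be the set $\{0,\ldots,pq-1\}$
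with its order, addition modulo $pq$, and predicates for the multiples of $p$
and of $q$.

\begin{lemma}\label{lem:cpq}
It is decidable whether a sentence holds in some $\mathcal C_{p,q}$.
\end{lemma}

\begin{proof}
The structure $\mathcal C_{1,1}$ is checked directly, and the case $p>q$ is
obtained by exchanging the two predicates. So we consider $p<q$.

Let $\alpha\in(0,1)$ be irrational. Call a pair of positive integers $(p,q)$
{\em good} for $\alpha$ if $\delta=q\alpha-p$ is positive and
\[
|j\alpha+k|>\delta\quad\text{for all }(j,k)\in\ZZ^2\setminus\{(0,0)\}
\text{ with }|j|<q.
\]
In $\mathcal R_\alpha$ this is a first-order property of the elements $p\in\ZZ$
and $q\alpha\in\alpha\ZZ$: we quantify over the elements $j\alpha$ of
$\alpha\ZZ$ with $|j\alpha|<q\alpha$. The formula does not depend on $\alpha$.

Let $(p,q)$ be good. Then $p<q\alpha<q$. The pair is coprime, since a common
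divisor $d>1$ would give $|(q/d)\alpha-p/d|=\delta/d$. The points $j\alpha$
with $0\le j<q$ cut $\RR/\ZZ$ into $q$ arcs, each longer than $\delta$, so
$q\delta<1$. Now
\begin{equation}\label{eq:approx}
q(j\alpha+k)=(pj+qk)+j\delta.
\end{equation}
For $|j|<q$ we have $|j\delta|<1$, and $pj+qk$ vanishes only if $j=k=0$. Hence
\begin{equation}\label{eq:sign}
j\alpha+k\ \text{ and }\ pj+qk\ \text{ have the same sign whenever }|j|<q.
\end{equation}
Conversely, every coprime pair $0<p<q$ is good for some $\alpha$. Take an
irrational $\alpha$ with $0<\delta<1/(2q)$. Then (\ref{eq:approx}) gives
$|j\alpha+k|\ge(1-q\delta)/q>\delta$.

We interpret $\mathcal C_{p,q}$ in $\mathcal R_\alpha$, with a good pair as
parameters. By the Chinese remainder theorem, each element $y$ is congruent to
$pj+qk$ modulo $pq$ for unique $j,k$ with $0\le j<q$ and $0\le k<p$. Represent
$y$ by $(j\alpha,k)$. Addition is componentwise, modulo $q\alpha$ and $p$. We
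have $p\mid y$ iff $k=0$, and $q\mid y$ iff $j\alpha=0$. For the order, put
$\bar k=k-p$ if $j\alpha+k-p\ge0$, and $\bar k=k$ otherwise. Since
$0\le pj+qk<2pq$, (\ref{eq:sign}) gives $y=pj+q\bar k$. By (\ref{eq:sign})
again, $y\le y'$ iff $j\alpha+\bar k\le j'\alpha+\bar k'$.

So a sentence holds in some $\mathcal C_{p,q}$ with $p<q$ iff some
$\mathcal R_\alpha$ has a good pair satisfying its translation. This is
decidable by Theorem~\ref{thm:sturm}. \qed
\end{proof}

\begin{proposition}\label{prop:II}
If $G$ has type II, satisfiability in $\PA(G)$ is decidable.
\end{proposition}

\begin{proof}
Group each merge with its two sources. These triples are disjoint. From any
other vertex, follow the incoming edges backward. If the walk reaches a triple,
add the vertex to the group of that triple, and otherwise put it in a remaining
group. No edge joins two groups, and the remaining group has no merge. By
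Lemma~\ref{lem:sep} and Theorem~\ref{thm:main}(1), we may assume that $G$ is a
single group, with a merge $v$ and edges $a:u\to v$ and $b:u'\to v$.

Apply $D_W$ to a given sentence, for the root set $W=\{u,u',v\}$. The only edges
into $W$ are $a$ and $b$, and their atoms are left unchanged. There are no
terms $[t]$. So each resulting atom either concerns $W$ alone, or is a
Presburger atom in scalars and strides other than $a,b$. By
Lemma~\ref{lem:sep}, we may assume $V=W$. We identify the sort $u$ with $a\ZZ$
and the sort $u'$ with $b\ZZ$. It remains to decide satisfiability in the class
of structures $(\ZZ,+,\le,a\ZZ,b\ZZ)$ with $a,b\ge1$.

Write $a=gp$ and $b=gq$ with $p,q$ coprime. Each integer is uniquely
\[
x=r+g(y+pqz),\qquad0\le r<g,\quad y\in\mathcal C_{p,q},\quad z\in\ZZ.
\]
The order is lexicographic. We have $a\mid x$ iff $r=0$ and $p\mid y$, and
similarly for $b$. Addition is a finite disjunction over carries. The carry out
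of the middle digit is definable in $\mathcal C_{p,q}$: the sum $y+y'$ overflows
iff its residue is less than $y$, and adding $1$ overflows only at the largest
element. No atom relates $y$ to $r$, $z$ or $g$. Moreover, $g$ varies
independently of $(p,q)$. The result follows from Lemmas~\ref{lem:sep} and
\ref{lem:cpq} and the decidability of Presburger arithmetic. \qed
\end{proof}

With Proposition~\ref{prop:heap}, this decides admissible entailments for
type II.

\section{Limits of Decision Procedures}

\subsection{Cost of a Merge}

The next proposition completes the proof of Theorem~\ref{thm:main}(2).

\begin{proposition}
If $G$ has a merge, some sentence of $\PA(G)$ holds on a set of valuations that
is not Presburger definable, and $\PA(G)$ is not decidable in elementary time.
\end{proposition}

\begin{proof}
Let $a$ and $b$ be two edges into a merge. The sentence
$\exists x\,y\,(a\cdot x+b\cdot y=1)$ says that $\nu(a)$ and $\nu(b)$ are
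coprime. Coprimality is not Presburger definable, because it defines the
primes, which are not ultimately periodic.

For the second claim, we reduce the satisfiability of first-order logic over
nonempty finite binary words with order, which is not elementary
\cite{Stockmeyer}. Let $\|x\|$ be the smaller of $(b\cdot x)\bmod a$ and
$a-((b\cdot x)\bmod a)$. Thus $\|x\|/a$ is the distance from $xb/a$ to $\ZZ$.
Call $x\ge1$ a {\em record} if $\|x\|<\|x'\|$ whenever $1\le x'<x$. For a
variable $X\ge1$, take the records in $[1,X]$ as the positions of a word. Label
$x$ by $0$ if some $x'$ with $x<x'<3x$ has $\|x'\|<\|x\|$, and by $1$
otherwise. Fixed formulas define this nonempty word for every $\nu$ and $X$.

It remains to show that every word $w_1\ldots w_m$ occurs. Let $\theta$ be the
continued fraction $[0;2+w_1,\ldots,2+w_m,2,2,\ldots]$. The records for the
distance from $x\theta$ to $\ZZ$ are the denominators $1=q_0<q_1<\cdots$ of its
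convergents \cite[Theorems 16 and 17]{Khinchin}. For $1\le i\le m$ we have
$q_i=(2+w_i)q_{i-1}+q_{i-2}$, where $q_{-1}=0$. So $q_i<3q_{i-1}$ iff $w_i=0$.
The distances for $1\le x\le3q_m$ are pairwise distinct, and they keep their
order if $\nu(b)/\nu(a)$ is close enough to $\theta$. Take such a $\nu$ and
$X=q_{m-1}$. \qed
\end{proof}

\subsection{Undecidability}

We now prove Theorem~\ref{thm:main}(3). The first lemma extracts what all
graphs of type III have in common.

\begin{lemma}\label{lem:two}
Let $G$ have type III. There are a sort $u$ and expressions $F(x),H(x)$ in a
variable of sort $u$, built from strides, $\Div$ and $\bmod$, with the
following property. For all coprime $n,p\ge1$ there is an integer $\lambda$
such that, for every $\sigma\ge1$, some valuation gives
\[
F(x)=px\bmod n,\qquad H(x)=(\sigma x+\lambda\lfloor px/n\rfloor)\bmod n
\qquad(x\in\ZZ).
\]
\end{lemma}

\begin{proof}
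Either some merge is not simple, or two simple merges share a source. This
gives four cases. In each of them we have distinct edges $a,b$ into a merge
$v$. We let $u$ be the start of $b$, and put $F(x)=(b\cdot x)\bmod a$ and
$\nu(a)=n$.

{\em Case 1}: a third edge $c$ enters $v$. Put
$H(x)=((b\cdot x)\bmod c)\Div a$, $\nu(c)=n^2$, $\nu(b)=p+n\sigma$, and
$\lambda=1$.

{\em Case 2}: $a$ and $b$ both start at $u$, where $u=v$ is allowed. Put
$H(x)=(b\cdot((b\cdot x)\Div a))\bmod a$ and $\lambda=p$. Choose $\tau\ge0$
with $p\tau\equiv\sigma\pmod n$, and put $\nu(b)=p+n\tau$.

{\em Case 3}: the start of $a$ has an incoming edge $c$. If $a$ is a loop, we
choose $c=a$. Otherwise $c$ does not end at $v$. In both situations $c\ne b$.
Put $H(x)=((b\cdot x)\Div a)\bmod c$, $\nu(c)=n$, $\nu(b)=p+n\sigma$, and
$\lambda=1$.

{\em Case 4}: an edge $b'$ leads from $u$ to another merge, which has a second
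incoming edge $a'$. Put $H(x)=(b'\cdot x)\bmod a'$, $\nu(a')=n$, $\nu(b)=p$,
$\nu(b')=\sigma$, and $\lambda=0$.

The equations are immediate in Case 4. In the other cases they follow from
$\lfloor(p+nt)x/n\rfloor=tx+\lfloor px/n\rfloor$, for $t=\sigma$ or $t=\tau$.
\qed
\end{proof}

For $i\ge1$, let $R_i(x,z)$ be the formula
\[
0\le x\le X_i\ \land\ F(x)<T_i\ \land\ 0\le z\le J\ \land\ -D<H(x)-H(z)<D,
\]
where $X_i,T_i,J,D$ are variables of the appropriate sorts. The next lemma is
the key to the reduction. The function $F$ selects one arithmetic progression
on each of $k$ widely separated scales. The function $H$ maps the $i$-th
progression to the multiples of a prescribed number $y_i$, on one common scale.

\begin{lemma}\label{lem:realize}
Let $J\ge1$ and $y_1,\ldots,y_k\in[1,J]$. There are a valuation, values of
$X_i,T_i,D$, and positive integers $q_i$ such that, for $1\le i\le k$,
\[
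R_i(x,z)\quad\text{iff}\quad x=jq_i\ \text{ and }\ z=jy_i\le J
\ \text{ for some integer }j\ge0.
\]
\end{lemma}

\begin{proof}
Put $y_0=1$, $U=J^2+1$ and $L=8JU$. Define
\[
q_0=1,\qquad q_{i+1}=Lq_i^2,\qquad p_i=\sum_{l=1}^iq_i/q_l,\qquad
n=q_{k+1},\qquad p=p_{k+1}.
\]
Each $q_i$ is a power of $L$, and $p_i\equiv1\pmod L$ for $i\ge1$. So $p_i$ and
$q_i$ are coprime for all $i$, and in particular so are $p$ and $n$. Let
$\lambda$ be given by Lemma~\ref{lem:two}. We will choose $\sigma$ below.

Let $0\le i\le k$. We have $p/n=p_i/q_i+\varepsilon_i$, where
$0<\varepsilon_i=\sum_{l=i+1}^{k+1}1/q_l<2/q_{i+1}$. For $0\le x\le Jq_i$ it
follows that $0\le x\varepsilon_i<1/q_i$. Therefore
\[
F(x)/n=(p_ix\bmod q_i)/q_i+x\varepsilon_i.
\]
Put $X_i=Jq_i$ and $T_i=n/q_i$. Then $0\le x\le X_i\land F(x)<T_i$ holds
exactly for $x=jq_i$ with $0\le j\le J$. For these $x$ we also have
$\lfloor px/n\rfloor=jp_i$, and hence
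\begin{equation}\label{eq:H}
H(jq_i)=j(\sigma q_i+\lambda p_i)\bmod n.
\end{equation}

We choose $\sigma$ so that $\beta=\sigma/n$ satisfies
\begin{equation}\label{eq:target}
\beta q_i+\lambda p_i/n\ \in\ y_i/U+[0,2/L]+\ZZ\qquad(0\le i\le k).
\end{equation}
The real numbers $\beta$ satisfying the $i$-th condition form closed intervals
of length $2/(Lq_i)$, repeated with the period $1/q_i$. This length is at least
$2/q_{i+1}$. So for $i<k$, each interval for $i$ contains an interval for $i+1$.
Choose such nested intervals. The last one has length at least $2/n$, and thus
contains a multiple $\sigma/n$ of $1/n$. Adding a multiple of $n$ makes $\sigma$
positive and preserves (\ref{eq:target}).

For $0\le j\le J$ we have $jy_i\le U-1$ and $2j/L\le1/(4U)$. So (\ref{eq:H})
and (\ref{eq:target}) give
\[
\frac{jy_i}U\ \le\ \frac{H(jq_i)}n\ \le\ \frac{jy_i}U+\frac1{4U}.
\]
For $i=0$ this estimates $H(z)$ for every $z\in[0,J]$. Consequently
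$|H(jq_i)-H(z)|$ is at most $n/(4U)$ if $z=jy_i$, and at least $3n/(4U)$
otherwise. Take $D=n/(2U)$, which is an integer. Since $jy_i\le J$ implies
$j\le J$, the lemma follows. \qed
\end{proof}

A formula cannot require that the strides have the values used in this lemma.
Instead, universal conditions will check that each $R_i$ behaves as intended.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:main}(3).}
Consider finite systems $S$ of equations
\[
y_i=1,\qquad y_i+y_j=y_l,\qquad\mathrm{lcm}(y_i,y_j)=y_l
\]
in positive integers $y_1,\ldots,y_k$. Their solvability is undecidable. Indeed,
the solvability of polynomial equations in positive integers is undecidable
\cite{Mat}, and products can be removed by the classical identities
$f(y)=\mathrm{lcm}(y,y+1)=y^2+y$ and $f(y+y')=f(y)+f(y')+2yy'$
(see \cite{Robinson}).

We regard the $y_i$ as variables of sort $u$, and take further variables $q_i$
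of sort $u$. Let $\Phi_S$ be the conjunction of the linear equations of $S$,
the formulas
\begin{align}
&y_i\ge1\ \land\ R_i(0,0),\label{c1}\\
&\forall x\,z\,(R_i(x,z)\land z+y_i\le J\to R_i(x+q_i,z+y_i)),\label{c2}\\
&\forall x\,z\,(R_i(x,z)\land z>0\to R_i(x-q_i,z-y_i))\label{c3}
\end{align}
for $1\le i\le k$, and the formula
\begin{equation}\label{c4}
R_i(w,y_l)\land R_j(w',y_l)\land
\forall x\,x'z\,(R_i(x,z)\land R_j(x',z)\to z=0\lor z\ge y_l)
\end{equation}
for each equation $\mathrm{lcm}(y_i,y_j)=y_l$, with fresh free variables $w,w'$.

Suppose that $S$ has a solution. Put $J=\max_iy_i$ and apply
Lemma~\ref{lem:realize}. The description of $R_i$ given there shows that
(\ref{c1})--(\ref{c4}) hold, with $w=(y_l/y_i)q_i$ and $w'=(y_l/y_j)q_j$.

Conversely, suppose that $\Phi_S$ holds for an arbitrary valuation and store.
Let $M_i=\{z\mid\exists x\,R_i(x,z)\}$, which is a subset of $[0,J]$. By
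(\ref{c1}) and (\ref{c2}), $M_i$ contains all multiples of $y_i$ in $[0,J]$. By
(\ref{c3}), subtracting $y_i$ from a positive element of $M_i$ gives an element
of $M_i$. Repeated subtraction must end at $0$, so $M_i$ contains nothing else.
Then (\ref{c4}) says that $y_l$ is the least positive common multiple of $y_i$
and $y_j$. Hence the $y_i$ solve $S$.

Removing $\Div$ and $\bmod$ by universal quantifiers, we can write $\Phi_S$ as
$\forall\vec x\,\neg(\Pi_1\lor\cdots\lor\Pi_r)$, where each $\Pi_i$ is a
conjunction of inequalities. So $S$ has no solution iff the entailment
\[
\Emp\ \vdash\ \exists\vec x(\Pi_1\land\Emp),\ \ldots,\
\exists\vec x(\Pi_r\land\Emp)
\]
is valid. Its succedents satisfy both conditions, and its validity is a
$\forall\exists$ sentence of $\PA(G)$. \qed

\begin{remark}
The quantifiers of the succedents can be moved into array shapes. Let $A_i$ be
$\Arr_\rho(0,\{j\mid\exists\vec x(j=0\land\Pi_i)\})$. Then $A_i*A_i$ forces the
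shape to be empty. So $A_1*A_1*\cdots*A_r*A_r$ is satisfiable iff $S$ has a
solution.
\end{remark}

\begin{remark}
The quantifier alternation cannot in general be removed. Suppose that the
underlying undirected graph of $G$ is a forest, as it is for three sources with
edges into one vertex. For each $\nu$ there are positive integers $\xi_v$ with
$\xi_u=\nu(e)\xi_v$ for every $e:u\to v$. Conversely, positive integers with
$\xi_v\mid\xi_u$ along all edges determine a valuation. Represent $x$ of sort
$v$ by the multiple $\xi_vx$ of $\xi_v$. Then every stride acts as the identity.
So the satisfiability of a quantifier-free formula of $\PA(G)$ becomes an
existential sentence of Presburger arithmetic with divisibility, and such
sentences are decidable \cite{Beltyukov,Lipshitz}.
\end{remark}

\section{Conclusion and Future Work}

We have determined, for every stride graph, whether admissible entailments with
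multidimensional arrays are decidable. The method of translation into
Presburger arithmetic, with the strides as free variables, extends exactly to
the graphs without merges. Simple merges with separate sources are the only
further decidable case.

Three problems remain. First, the strides of a graph are independent. We allow
additional constraints between strides of different sorts only for type I, and
we do not know what happens when several merges are linked by such constraints.
Secondly, the lower bound for type II uses deeply nested quantifiers, and the
complexity for a fixed number of alternations is open. Thirdly, the procedures
have not been implemented. The natural first target is an acyclic graph of
type I, where $P$ consists of Step 1 alone.

\end{document}
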